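# Runtime of evolutionary algorithms for noisy functions over discrete codomains: constant overhead with polylogarithmic populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of an integer-valued function whose evaluations carry independent, identically distributed additive noise with mean zero and variance at most σ². Resampling turns a noise-free algorithm with runtime T into a noisy one at the cost of a factor ln T. We prove that a population of size polylogarithmic in T removes this factor, on every function and for every such noise.

The result concerns mutation-only algorithms with λ = O(μ). It covers the (μ,λ) EA with any mutation. It also covers the (μ+λ) EA, including the (μ+1) EA, when mutation copies the parent with constant probability and ties favour the younger individual. With high probability, the best fitness among T noise-free individuals is matched using O((1+σ²)T) noisy evaluations in expectation.

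Two lower bounds delimit the result. It fails for populations of size o(ln T), and it fails for large populations if arbitrary recombination is allowed.

## 1 Introduction

### 1.1 State of the Art

Akimoto, Astete-Morales and Teytaud [1] gave a general transfer of runtime bounds to noisy problems over a discrete codomain. Each point is resampled until, with good probability, every rounded average of the run is correct. A runtime T becomes O(T ln T) for Gaussian noise and O(T²) for noise of finite variance. They show that the Gaussian bound is tight up to the logarithm.

Medians of averages give the logarithmic factor for every noise of finite variance. See [7] for median resampling, and [9] for robust and sequential estimates in an elitist pool. The logarithm cannot be removed for all algorithms, as the parity lower bound of [10] already suggests.

For evolutionary algorithms (EAs), an old idea is that a population can replace resampling [11]. It has been confirmed for particular benchmarks, or under conditions on fitness levels and noise [2, 3, 13, 17]. However, an unmodified (μ+1) EA fails even on OneMax under strong Gaussian noise [12]. To our knowledge, no published result transfers the runtime of a (μ+λ) or (μ,λ) EA to the noisy case, on arbitrary functions, at constant overhead. We prove such a transfer.

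The proof borrows several ideas:

- the masking of a count by binomial noise [8];
- unbiased estimation with a random level of accuracy [18];
- sampling from an approximation mixed with a residual law [5];
- union bounds by sample compression [16].

The 1/k decay of the number of ancestors is known for neutral populations [15] and for particle filters with bounded weights [14]. We need it under truncation selection on an arbitrary landscape.

### 1.2 Framework

#### 1.2.1 Formalization of the noisy problem

Let D be countable, and let f : D → ℤ be the function to maximize. An evaluation at x returns f(x) plus an independent copy of a noise variable with mean 0 and variance at most σ². The law of the noise is the same at all points. It is unknown, while σ is known. Only evaluations are counted.

#### 1.2.2 Formalization of the evolutionary algorithms

A mutation is a Markov kernel M on D from which we can sample. The first generation consists of μ independent points from an initial law, and is the first population.

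Each later generation consists of λ offspring, each obtained by mutating a uniformly chosen member of the population. The next population consists of the μ best offspring (*comma*), or of the μ best among members and offspring (*plus*). Ties favour the individual created last. In the comma case this is equivalent to random tie-breaking.

We fix c ∈ (0,1) and assume one of the following.

- **(Comma)** μ ≤ λ ≤ μ/c, and M is arbitrary.
- **(Plus)** 1 ≤ λ ≤ μ/c, and M(x,x) ≥ c for all x.

The condition on M holds for standard bit mutation and for fast mutation [6].

### 1.3 Outline of the paper

Section 2 states the main theorem and proves three properties of noise-free runs. Section 3 constructs and analyzes the noisy algorithm. Section 4 gives lower bounds and consequences, and Section 5 concludes.

The noisy algorithm embeds a noise-free run in a larger family tree, without learning exactly which nodes belong to the run. Two facts make this affordable. First, a node needs careful checking only if it has many descendants, and few nodes do. Second, selection needs only counts of individuals. Individuals that die childless add randomness to these counts, and this randomness can absorb the error of a cheap estimate.

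## 2 Main result and analysis in the noise-free case

**Theorem 2.1.** *For every c ∈ (0,1) there are constants C and K with the following property. Consider an EA satisfying (Comma) or (Plus), with μ ≥ C and μ ≤ T ≤ exp(μ^{1/K}). There is an algorithm for the noisy problem such that, for every f and every noise as in Section 1.2.1:*

1. *Its expected number of evaluations is at most C(1+σ²)T.*
2. *It can be coupled with a noise-free run of the EA so that, with probability at least 1 − 1/T, it evaluates the first T individuals of that run and outputs a point at least as good as all of them.*

The proof occupies Sections 2 and 3.

Put L = μ^{1/K}, so that L ≥ ln T ≥ ln μ. Constants in O(·) depend only on c. The notation Õ(·) also hides a power of L whose exponent depends only on c. We choose K so large that these powers are smaller than the fixed powers of μ to which they are compared. We then take μ large.

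We write *w.o.p.* for "with probability 1 − O(e^{−4L})". Each concentration bound is applied with failure probability O(e^{−20L}), to at most e^{10L} events.

### 2.1 Continuous time

Fix ρ ∈ [7/16, 1/2], and let each member of the population give birth at rate ρ. Until the first generation is complete, the population consists of μ dummy *roots*, whose children follow the initial law.

The sequence of individuals is a run of the EA. The birth times form an independent Poisson process of rate ρμ. We put t_max = ⌈3T/μ⌉, so that w.o.p. at least T individuals are born by time t_max.

The *key* of an individual is the pair (value, birth time), ordered lexicographically. A *boundary* is a time at which a generation is completed. In the plus case, the population chosen at a boundary consists of the μ largest keys so far.

### 2.2 Survival times

For a constant A, put a(r) = A in the comma case. In the plus case put

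a(r) = A ln(2 + μ/r) if r ≥ √μ, and a(r) = AL otherwise.

The function a is non-increasing and at most AL.

**Lemma 2.2.** *For a suitable A = A(c), the following holds w.o.p. Let x be born by time t ≤ t_max, and let r individuals born by time t have value at least f(x). Then x is not a member at any time after t + a(r).*

*Proof.* W.o.p., any O(μ) consecutive births in the relevant period take time O(1). This settles the comma case.

In the plus case, start at the next boundary and form phases of ⌈μ/λ⌉ generations. A phase has between μ and (1+1/c)μ births. Let X count the individuals of value at least f(x) born before a phase. Throughout that phase, at least min(X,μ) members have such a value. The number of copies of these members therefore dominates Bin(μ, c·min(X,μ)/μ).

If X exceeds a large multiple of L, Chernoff's bound shows that the phase increases X by at least c·min(X,μ)/2. Thus X reaches μ within O(ln(2+μ/r)) phases if r ≥ √μ, and within O(L) phases for any r ≥ 1. Another O(1) phases produce μ individuals that are younger than x and at least as good. A union bound over x and over the number of births by time t completes the proof. ∎

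In the plus case, call an individual *q-exceptional* if fewer than qμ of the ⌈(1+1/c)μ⌉ individuals preceding it have a value at least its own.

**Lemma 2.3.** *For μ^{−1/2} ≤ q ≤ 1, the expected number of q-exceptional individuals born by time t_max is O(q^{1/3}T).*

*Proof.* Put m = ⌈q^{1/3}μ⌉. After the first generation, cut the run into stretches of ⌈m/λ⌉ generations. A stretch has length n′ ∈ [m, m+λ].

The best μ − m members at the start of a stretch remain members during all its births. In expectation, only a fraction m/μ of these births have another parent.

The offspring of these μ − m members form an i.i.d. sequence. By exchangeability, its i-th term is exceptional with probability at most min(1, ⌈qμ⌉/i) ≤ (⌈qμ⌉/i)^{1/2}. The expected exceptional fraction of the stretch is therefore at most

m/μ + 2(⌈qμ⌉/n′)^{1/2} = O(q^{1/3}).

The first generation is itself i.i.d., so the same bound applies to it. ∎

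### 2.3 Lengths of lineages

The *height* of an individual is the length of its longest chain of successive descendants born by time t_max. Let N_k count the individuals born by t_max that have height at least k.

**Lemma 2.4.** *For 1 ≤ k ≤ L³, we have E N_k = O(T/k).*

*Proof.* Let Z_x be the number of children of x of height at least k − 1. Then

N_k = Σ_x 1[Z_x ≥ 1] and N_{k−1} ≥ N_k + Σ_x 1[Z_x ≥ 2]. (1)

Fix γ ∈ [0,1] and put ψ(z) = 1[z ≥ 2] − γ·1[z ≥ 1] + γ²/2. A Poisson variable Z of mean u satisfies

P(Z ≥ 2) − P(Z ≥ 1)²/2 = e^{−u}(sinh u − u) ≥ 0,

and hence Eψ(Z) ≥ 0. The Z_x are not Poisson, because families compete. We show that nevertheless

E Σ_x ψ(Z_x) ≥ −O(μ^{−0.1}T). (2)

*Independent trees.* Cut [0, t_max] into windows of length Θ(μ^{−0.1}). In expectation, O(μ^{−0.1}T) individuals have a child within their own window. So in proving (2) we may count in Z_x only the children born after that window.

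Fix a window ending at time t and condition on the past. Let W be the set of individuals born in the window; w.o.p. |W| = O(μ^{0.9}). By Lemma 2.2, w.o.p. the Z_x with x ∈ W are determined by time t + H, where H = kAL = Õ(1).

Give each existing individual or root y a tree Ξ_y. It consists of the descendants that y would have after time t if everybody always reproduced at rate ρ. These trees are independent, and they determine the rest of the run.

*A frozen schedule.* Take as checkpoints the first boundary and every ⌈√μ/λ⌉-th boundary after it. The population at a checkpoint consists of the individuals born in a certain time interval whose key is at least a certain key. The *schedule* is the rule that allows a node to reproduce exactly when it meets this description for the latest checkpoint.

Among the individuals of the run, the schedule and the true population disagree on at most 2√μ at any time. So w.o.p. only Õ(√μ) potential births in [t, t+H] have such a parent. Consequently, for all but Õ(√μ) of the x ∈ W, pruning Ξ_x by the schedule gives the true family of x up to time t + H.

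*A union bound over schedules.* W.o.p., the schedule on [t, t+H] is determined by the keys of a list of Õ(√μ) individuals. Each of them either exists at time t or is the j-th born node of some Ξ_y. A tree has expected size at most e^H by time t + H, so w.o.p. j ≤ e^{H+20L}. This leaves exp(Õ(√μ)) possible lists of names.

Fix a list and condition on the trees that it mentions. The schedule is now fixed. Consider the remaining x ∈ W, and compute Z_x in Ξ_x pruned by this schedule and cut at time min(t+H, t_max). These variables are independent. Each is Poisson, because the children of x form a Poisson process independently marked by their subtrees.

Hoeffding's inequality and a union bound over lists give, w.o.p.,

Σ_{x∈W} ψ(Z_x) ≥ −Õ((μ^{0.9}·μ^{0.5})^{1/2}) − Õ(√μ) = −Õ(μ^{0.7}).

There are O(Tμ^{−0.9}) windows, so (2) follows.

*The recursion.* Put ν_k = E N_k / E N_0 and take γ = ν_k. Since E N_0 = Θ(T), (1) and (2) give

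ν_{k−1} ≥ ν_k + ν_k²/2 − O(μ^{−0.1}).

As long as ν_k ≥ μ^{−0.04}, this yields ν_{k−1} ≥ ν_k + ν_k²/4, and so 1/ν_k ≥ 1/ν_{k−1} + 1/5. Hence ν_k ≤ max(5/k, μ^{−0.04}) = 5/k. ∎

## 3 Runtime analysis with resampling

We use the parameters

s_max = ⌈40L⌉, ω = 1/⌈μ^{0.55}⌉, ℓ = 2μω, b = ⌈μ^{0.01}⌉, π = μ^{−0.01}.

### 3.1 Claims, tests and audits

A *sample* at x is the rounded average of max(1, ⌈64σ²⌉) evaluations. It equals f(x) with a probability p that does not depend on x. Chebyshev's inequality gives p ≥ 15/16.

The noisy algorithm grows a forest of *items* below the μ roots. An item consists of a point and one sample at that point, called its *claim*. Its key is (claim, birth time).

A *test* of an item is a further sample. A score starts at 1, gains 1 for each test equal to the claim, and loses 1 for each other test. The *exposure level* τ is the number of tests after which the score first reaches 0. Tests are read in order, only on demand, and at most once.

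A wrong claim has τ < ∞ almost surely. By the gambler's ruin formula,

P(τ = ∞) = p(1 − (1−p)/p) = 2p − 1 ∈ [7/8, 1], (3)

whatever the point. For any claim, the probability p′ of agreement satisfies p′(1−p′) ≤ 1/16. Hence P(τ = s) ≤ 2^s·16^{−(s−1)/2} = 4·2^{−s}.

The algorithm aborts if it creates more than e^{2L} items or meets an inconsistency. So w.o.p. no item has s_max < τ < ∞. In the analysis we reset such levels to s_max, after which

P(τ = s) ≤ 8·2^{−s}. (4)

Let τ\*(x) be the minimum of τ over x and its ancestors, with τ = ∞ for roots. The item x is *genuine* if τ\*(x) = ∞, and an *impostor* otherwise. Genuine items have correct claims.

To *audit x to level s* is to read the j-th test of x and of all its ancestors, for j = 1, …, s, stopping after level τ\*(x). A *full* audit has level s_max and determines τ\*(x).

We also apply a **pruning rule**. When an item gets its s⁴-th descendant, with s ≤ s_max, its s-th test is read. If τ = s, the item and all its descendants are *barred* from reproducing. An item of finite exposure level s thus has at most s⁴ descendants.

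### 3.2 Sampling a count

Each item has a fair coin, which the algorithm flips only when needed. An item is *real* if it is genuine and its coin shows heads. The real items will form the noise-free run.

Consider a *cell*, that is, a set of at most b items. Call an item *hidden* if its coin has not been flipped. Define:

- F, the number of genuine items known to show heads;
- S, the number of hidden genuine items;
- V_s, the sum of τ\*(x)⁴ over the impostors of the cell with τ\*(x) ≥ s.

The algorithm knows none of these numbers. It can still sample the number of real items.

**Lemma 3.1.** *There is a procedure, using only audits, with the following properties for any fixed exposure levels and flipped coins.*

1. *Its output is within total variation O(e^{−20L}) of F + Bin(S, 1/2).*
2. *If 1 ≤ s ≤ s_max and S > 8V_s + 2b^{0.9}, then each item is audited to level s or more with probability at most s^{−4} + 3b^{−0.1}.*

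*Proof.* Let P be the target law, and let φ_w be the centred Gaussian density of variance w. Put u_x = 1, 0 or 1/2 for heads, tails or hidden. The mean of P is m = Σ_{x genuine} u_x. For 0 ≤ j ≤ s_max, put

v(j) = Σ_{x : j < τ\*(x) < ∞} u_x² (τ\*(x)⁴ − 1).

*An approximate sampler.* Fully audit a pilot set, containing each item independently with probability b^{−0.1}. Rescaled sums over the pilot give estimates Ŝ and v̂(j). By Hoeffding's inequality, all their errors are Õ(b^{0.6}), except with probability e^{−20L}. In that case we call the pilot good.

If Ŝ < b^{0.9}, fully audit the cell and sample from P.

Otherwise, take the least j with v̂(j) ≤ Ŝ/8. It exists because v̂(s_max) = 0. Draw independent levels Λ_x ≤ s_max with P(Λ_x ≥ s) = s^{−4} for 1 ≤ s ≤ s_max, and audit each x to level max(j, Λ_x). The item contributes:

- 0, if τ\*(x) ≤ j;
- u_x(1 − τ\*(x)⁴), if j < τ\*(x) ≤ Λ_x;
- u_x, otherwise.

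The total is m + ξ. Here ξ is a sum of independent centred terms of size Õ(1), with variance v = v(j).

Put w = Ŝ/4 − v̂(j), and output an integer y with probability proportional to φ_w(y − m − ξ). The normalizing sum is 1 + O(w^{−1/2}).

*Its law.* Condition on a good pilot with Ŝ ≥ b^{0.9}. Then

w = Θ(S), w ≥ b^{0.9}/8, v ≤ 2w, w + v = S/4 ± Õ(b^{0.6}).

Let |z| ≤ L√S, and put h = z/(w+v), so that |h| = Õ(w^{−1/2}). Write E_h for expectation after tilting by e^{hξ}. Expanding the square gives

E φ_w(z − ξ) = exp(−h²w/2 − h²v) · E e^{hξ} · E_h φ_w(ξ − hv).

Taylor expansion of the cumulant function gives ln E e^{hξ} = h²v/2 ± Õ(w^{−1/2}). Under the tilt the summands remain independent, and ξ has mean hv ± Õ(1) and variance v ± Õ(√w).

Replace the summands one by one by Gaussians with the same means and variances. The last factor changes by at most Õ(v‖φ_w‴‖_∞) = Õ(1/w). It therefore equals φ_{w+v}(0)(1 ± Õ(w^{−1/2})). Altogether,

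E φ_w(z − ξ) = φ_{w+v}(z)(1 ± Õ(w^{−1/2})) = φ_{S/4}(z)(1 ± Õ(b^{−0.3})).

In the same range, Stirling's formula gives P(y) = φ_{S/4}(y − m)(1 ± Õ(S^{−1/2})). By Bernstein's inequality and the Gaussian tail, the output has |y − m| > L√S with probability e^{−Ω(L²)}.

Let Q be the unconditional law of the approximate sampler, and put η = b^{−0.1}. We have shown that

Δ := Σ_y ((1−η)Q(y) − P(y))₊ = O(e^{−20L}).

*The correction.* With probability 1 − η, run the approximate sampler. With probability η, fully audit the cell, which makes both P and Q computable, and sample proportionally to (P − (1−η)Q)₊. This measure has mass η + Δ, so the mixture is within Δ of P. This proves item 1.

For item 2, note that v(s−1) ≤ V_s. Under its hypothesis, a good pilot gives Ŝ ≥ b^{0.9} and j ≤ s − 1. An audit to level s then requires Λ_x ≥ s, membership in the pilot, a bad pilot, or the correction. ∎

### 3.3 The noisy algorithm

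Every root and every item has a Poisson clock of rate 1. The algorithm generates these clocks itself, so it may look at future rings. When a clock rings, the algorithm either ignores the ring or *accepts* it and creates a child by mutation. Children of roots follow the initial law.

Read the real items, in order of birth, as the individuals of an EA. This defines generations, boundaries and a population. The aim is to accept the ring of a root or genuine item exactly when it is a member. Decisions about impostors need not be correct.

A *block* is the set of items born in an interval ((j−1)ω, jω]. To *open* a set of items is to audit them fully and flip their coins. If the current block is opened, its later items are opened at birth.

**Closing a block.** At the end t of each block, do the following.

- **(B1)** For each item x of the block, let r̂(x) be the sum of the counts of the earlier cells whose claims are all at least that of x. Give x the *deadline* t + a(r̂(x)). Flip its coin if its clock will ring before this deadline.
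- **(B2)** Sort the block by key and cut it into cells of b items, the last possibly smaller. Obtain the *count* of each cell, meaning its number of real items, from Lemma 3.1. If the cell is opened later, draw the coins of its hidden genuine items uniformly subject to this count.
- **(B3)** With probability π, *mark* the block and open it.
- **(B4)** If the generation in progress has size at least √μ and lacks at most ℓ real items, open the next block.

**Estimating ranks.** Given a key, each closed block has at most one *straddling* cell, which contains both larger keys and keys that are not larger. To estimate the number of real items with a larger key in a range of closed blocks, add:

- the counts of the cells lying entirely above the key;
- 1/π times the number of real items above the key in the straddling cells of marked blocks.

In the comma case, the *eligible* individuals are the real items of the last completed generation. In the plus case, they are the real items born by the last boundary, excluding blocks closed more than AL time units ago.

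The *rank* of x is the number of eligible individuals with a larger key. On the event of Lemma 2.2, a real item is a member exactly when it is eligible and has rank less than μ.

**Treating a ring.** Rings of roots are accepted until the first generation is complete, and all other rings are ignored until then. Afterwards, rings of roots are ignored, and a ring of an item x goes through the following steps until it is settled. To *decide* by a number is to accept exactly when that number is less than μ.

- **(R1)** Ignore the ring if x is barred or past its deadline. Otherwise flip its coin if necessary, and ignore the ring on tails.
- **(R2)** This step applies only if λ < √μ.
  - Compute the estimate for the key of x over the blocks closed during the last AL time units.
  - Decide by it if it differs from μ by more than 2√μ, and at least λ real items lie in closed blocks later than the block of x.
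  - Otherwise fully audit x, and ignore the ring if x is an impostor. If x is genuine, open the current block and then the block containing the last boundary.
- **(R3)** The ends of the eligible period are now known, and lie at block ends or in opened blocks. Ignore the ring if x was born outside this period. Otherwise estimate its rank, counting exactly in the partial blocks at the ends. Decide by the estimate if it differs from μ by more than μ^{0.3}.
- **(R4)** Fully audit x, and ignore the ring if x is an impostor. Otherwise open the straddling cells of the eligible period, and decide by the exact rank.

**Output.** At time t_max, fully audit the items in decreasing order of claims, and output the first genuine one.

### 3.4 Correctness

Consider first an intermediate process in which all coins are drawn in advance and (B2) returns true counts. An item still hidden at (B2) does not ring before its deadline, so its coin is never needed unless its cell is opened. By deferred decisions and Lemma 3.1, the intermediate process can be coupled with the algorithm so that they agree w.o.p. The audits internal to Lemma 3.1 influence nothing except its output, and we charge for them separately.

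The *ideal process* performs the same computations and openings as the intermediate process. However, it accepts the ring of a root or genuine item exactly when that root or item is a member.

**Lemma 3.2.** *In the ideal process, the real items form the process of Section 2.1. Moreover, w.o.p. the rules of Section 3.3 give the correct answer for every ring of a root or genuine item.*

*Proof.* Members have children at rate 1. By (3), each child is real with probability ρ = (2p−1)/2, independently of its point. This proves the first assertion.

Genuine items are born at rate 2ρμ. So w.o.p. every block contains at most ℓ genuine items and at least ℓ/8 real items. By (B4), every generation of size at least √μ then ends in a block opened from its start. This includes the first generation, and all generations in the comma case.

Deadlines are correct by Lemma 2.2, because r̂(x) does not exceed the number r of that lemma.

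To control the estimates, condition on the clocks, points, claims, exposure levels and coins of all potential items. This fixes the genuine items, and only the marks remain random. The mark of a block is drawn after its cells are formed. Thus, for a fixed genuine key, the errors of successive blocks are martingale differences bounded by b/π = O(μ^{0.02}).

A range used by the algorithm has O(Lμ^{0.55}) blocks. Azuma's inequality and a union bound over genuine keys and ranges show that w.o.p. all errors are

O(Lμ^{0.295}) ≤ μ^{0.3}. (5)

This justifies (R3).

In (R2), the presence of λ later real items ensures that x was born by the last boundary. The real items of the blocks used differ from the eligible individuals by at most max(λ, ℓ) ≤ √μ elements. With (5), the error on the rank is at most 2√μ, which justifies (R2). Step (R4) is exact. ∎

The algorithm and the ideal process therefore agree w.o.p. Every item is evaluated, and the output is the best genuine item. This proves item 2 of Theorem 2.1.

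### 3.5 Number of evaluations

Each item and each test costs O(1+σ²) evaluations. The algorithm uses at most e^{3L} of them, so the exceptional events above contribute negligibly to expectations. We may therefore use the ideal process to bound the quantities below.

**Impostors.** Let n be the number of items. Roots and genuine items together have O(T) children in expectation. Every other item descends from one of these children with a finite exposure level. By (4) and the pruning rule,

E n ≤ O(T)(1 + Σ_s 8·2^{−s}s⁴) = O(T).

An item with τ\* = j is, or descends from, an item with τ = j. So there are at most 8·2^{−j}(1+j⁴)E n such items in expectation. Let I_s be the number of impostors with τ\* ≥ s. We obtain

E I_s = O(Ts⁴2^{−s}) and E Σ_cells V_s = O(Ts⁸2^{−s}). (6)

Let J_s be the number of genuine items on which an audit of level at least s is started.

**Lemma 3.3.** *For 1 ≤ s ≤ s_max, we have E J_s = O(T/s⁴).*

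*Proof.* We first count the genuine items fully audited outside Lemma 3.1.

- Step (B3) opens O(πT) of them in expectation.
- Step (B4) opens O(1) blocks for each generation of size at least √μ. This gives O(Tℓ/√μ) = O(Tμ^{−0.05}) genuine items.
- A genuine item that causes an opening in (R2) is real. It is either among the last λ + 2ℓ individuals, or eligible with rank within 4√μ of μ. At each time these form a set of O(√μ) individuals, determined by the past of the noise-free run. So O(√μ·t_max) such rings are expected. Each opens two blocks, for a total of O(Tμ^{−0.05}) genuine items.
- Similarly, O(μ^{0.3}t_max) rings of genuine items reach (R4) in expectation. Each opens Õ(μ^{0.55}) cells, for a total of Õ(Tμ^{−0.14}) items.
- The output step audits one genuine item.

The sum is O(Tμ^{−0.01}) = O(T/s⁴).

Now call a cell *poor* if S ≤ 8V_s + 2b^{0.9} when it is counted. By Lemma 3.1, the other cells contribute O(T(s^{−4} + b^{−0.1})) = O(T/s⁴). It remains to bound the number of genuine items in poor cells.

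Call a genuine item *typical* if its coin is unflipped before (B1) and a(r̂(x)) ≤ A ln(4s¹²). We claim that O(T/s⁴) genuine items are atypical in expectation.

An early flip requires either a ring within the item's own block, which has probability at most ω, or an opening counted above. The condition on a always holds in the comma case.

In the plus case, put q = s^{−12}. Suppose that at least qμ of the ⌈(1+1/c)μ⌉ real items preceding x have value at least f(x). W.o.p. they lie in O(μ^{0.55}) blocks. Thus

r̂(x) ≥ qμ − O(bμ^{0.55}) − ℓ ≥ qμ/2 ≥ √μ,

and the condition on a holds. The supposition does not depend on the coin of x. So the expected number of genuine items violating it is twice the expected number of real ones, which is O(T/s⁴) by Lemma 2.3. This proves the claim.

When a block closes, the future clocks of its items have not yet been examined. Its typical items therefore remain hidden independently, each with probability at least (4s¹²)^{−A}. By Chernoff's bound, w.o.p. every cell has at most (4s¹²)^A(2S + O(L)) typical items.

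The expected number of cells is at most E n/b + t_max/ω = O(T/b). By (6), the expected number of typical items in poor cells is at most

(4s¹²)^A · O(Ts⁸2^{−s} + Tb^{−0.1}) = O(T/s⁴).

The last step uses s ≤ s_max and the choice of K. ∎

**End of the proof of Theorem 2.1.** Fix s ≤ s_max and put k = s². We count the items whose s-th test is read.

If such an item is an impostor, then τ\* ≥ s. For audits, this holds because they stop after level τ\*. For the pruning rule, it holds because an ancestor with a smaller exposure level has fewer than s⁴ descendants. So at most I_s of these items are impostors.

The genuine items form the forest of real items with some additional leaves. By Lemma 2.4, O(T/k) of them, in expectation, have height at least k in this forest.

Any lineage contains at most k genuine items of height less than k. If the s-th test of such an item is read, then it has at least s⁴ descendants, or it lies on the lineage of an audit that reaches level s. The number of these items is therefore at most k(n/s⁴ + J_s + I_s).

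By (6) and Lemma 3.3, the expected number of s-th tests read is at most

E I_s + O(T/s²) + s²·E(n/s⁴ + J_s + I_s) = O(T/s²).

The sum over s is O(T), which proves item 1. ∎

## 4 Discussion

### 4.1 Tightness: small populations and recombination

Let z ∈ {−1,1}^m be unknown. A *guess* is a pair (i,ε), and it is *right* if ε = z_i. Search points are finite sequences of guesses. Define f_z by the first applicable rule:

- f_z(x) = 2 if all guesses of x are right and involve at least 3m/4 distinct indices;
- f_z(x) = 1 if x is empty or its last guess is right;
- f_z(x) = 0 otherwise.

Initial points are empty. Mutation does nothing with probability 1/2, and otherwise appends a uniform guess. *Recombination* concatenates two independent uniform members before mutation.

**Theorem 4.1.** *Fix σ > 0 and c ≤ 1/2, and let m → ∞.*

1. *Under Gaussian noise of variance σ², and for uniform z, any algorithm using at most σ²m(ln m)/8 evaluations evaluates or outputs an optimum of f_z with probability o(1).*
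2. *Without noise, the (μ+λ) EA with λ ≤ μ/c finds an optimum within O(μm) evaluations, with probability 1 − o(1).*
3. *Without noise, the (μ,2μ) algorithm with recombination and ln²m ≤ μ ≤ √m does so within O(m) evaluations.*

*Proof.* Runs on f_z and on min(f_z, 1) can be coupled to agree until an optimum is evaluated. We analyze runs on the latter function.

(1) Up to a known shift and sign, an evaluation at a nonempty point returns z_i/2 + σ𝒩 for one index i, with 𝒩 standard Gaussian. The posterior of z is thus a product law. After t observations of index i, its log-odds are tz_i/(2σ²) + W_{i,t}/σ, where W_i is a standard Gaussian random walk.

Put t₀ = σ²(ln m)/2. At most m/4 indices are observed more than t₀ times. Kolmogorov's inequality gives

P(max_{t≤t₀} |W_{i,t}| > σ(ln m)/4) ≤ 8/ln m.

So with probability 1 − o(1), this event occurs for at most m/4 indices. All remaining indices have log-odds at most (ln m)/2 in absolute value.

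A point involving 3m/4 indices involves at least m/4 of the remaining ones. Its posterior probability of being optimal is therefore at most (1 − 1/(2√m))^{m/4} ≤ e^{−√m/8}. A union bound over the evaluated points and the output gives the assertion.

(2) Offspring of value 0 are never selected. An offspring has value 1 with probability 3/4. Given the genealogy of the individuals of value 1, each non-initial one independently appends a uniform right guess with probability 1/3.

Consider an individual with 7m non-initial ancestors. It misses a given index with probability at most e^{−7/3} < 0.1. By the bounded differences inequality, it is optimal with probability 1 − o(1).

In the sequence of individuals of value 1, a parent precedes its child by at most μ + λ positions. So O(μm) evaluations produce an individual with that many ancestors.

(3) With probability 1 − o(1), each of O(m/μ) generations has at least μ offspring of value 1. The selected individuals then have independent uniform parents, and append guesses as in (2).

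Trace the ancestors of a final individual backwards. Among the 2u parents of u ≤ μ/16 individuals, the number of repetitions is dominated by Bin(2u, 2u/μ). It exceeds u/2 with probability at most min(8u/μ, e^{−u/12}).

Hence, with probability 1 − o(1), the number of ancestors per generation grows by a factor at least 3/2 until it reaches ⌊μ/16⌋, and then stays at least that large. After O(ln μ + m/μ) = O(m/μ) generations there are 7m non-initial ancestors. We conclude as in (2). ∎

In item 2, the noise-free bound T = Θ(μm) comes with a noisy lower bound Ω(σ²T ln(T/μ)/μ). Theorem 2.1 therefore cannot extend to μ = o(ln T).

In item 3, the bound T = Θ(m) comes with a noisy lower bound Ω(σ²T ln T), even for populations of polynomial size. So the restriction to mutation cannot simply be dropped. Both lower bounds apply to all black-box algorithms.

### 4.2 Consequences

Suppose that an EA as in Theorem 2.1 solves a class of integer-valued functions with probability 1 − δ within T evaluations, where μ ≤ T ≤ exp(μ^{1/K}). Then the noisy class is solved with probability at least 1 − δ − 1/T, using O((1+σ²)T) evaluations in expectation. The optimum is output, rather than merely visited. The same holds for approximation and fixed-budget guarantees. The budget T enters the algorithm only through its stopping time.

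For runtimes polynomial in the dimension N, a population polylogarithmic in N suffices. For example, take λ = 3μ = Θ(√N) and mutation rate 1/N. The (μ,λ) EA solves LeadingOnes in expected time O(Nλ ln λ + N²) = O(N²) [4]. For fixed σ and δ, the transfer of [1] gives O(N² ln N) under Gaussian noise and O(N⁴) under finite variance. Theorem 2.1 gives O(N²) in both cases.

## 5 Conclusion

For the mutation-only EAs considered here, a polylogarithmic population reduces the overhead of noise to O(1+σ²) on every integer-valued function, with no distinction between Gaussian and heavy-tailed noise. The logarithmic factor of [1] remains necessary in general for bounded populations and for algorithms with recombination. The result concerns evaluation complexity; its constants are far too large for direct use.

**Further work.** For plus selection, the smallest population that guarantees constant overhead lies between the orders ln T and (ln T)^K, and we have not determined it. Theorem 2.1 also leaves open unbounded ratios λ/μ, and plus selection with other tie rules or with a mutation that never copies its parent.

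## References

[1] Y. Akimoto, S. Astete-Morales, O. Teytaud. Analysis of runtime of optimization algorithms for noisy functions over discrete codomains. *Theoretical Computer Science* 605, 2015.

[2] D. Antipov, B. Doerr, A. Ivanova. Already moderate population sizes provably yield strong robustness to noise. GECCO 2024.

[3] D.-C. Dang, P. K. Lehre. Efficient optimisation of noisy fitness functions with population-based evolutionary algorithms. FOGA 2015.

[4] D.-C. Dang, P. K. Lehre. Runtime analysis of non-elitist populations: from classical optimisation to partial information. *Algorithmica* 75, 2016.

[5] L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

[6] B. Doerr, H. P. Le, R. Makhmara, T. D. Nguyen. Fast genetic algorithms. GECCO 2017.

[7] B. Doerr, A. M. Sutton. When resampling to cope with noise, use median, not mean. GECCO 2019.

[8] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT 2006.

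[9] K. Fackeldey, C. Schütte. Closed-loop generative selection: convergence, memory, and noisy oracles. arXiv:2607.22211, 2026.

[10] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM Journal on Computing* 23, 1994.

[11] J. M. Fitzpatrick, J. J. Grefenstette. Genetic algorithms in noisy environments. *Machine Learning* 3, 1988.

[12] T. Friedrich, T. Kötzing, M. Krejca, A. M. Sutton. The benefit of sex in noisy evolutionary search. arXiv:1502.02793, 2015.

[13] C. Gießen, T. Kötzing. Robustness of populations in stochastic environments. *Algorithmica* 75, 2016.

[14] P. E. Jacob, L. M. Murray, S. Rubenthaler. Path storage in the particle filter. *Statistics and Computing* 25, 2015.

[15] J. F. C. Kingman. The coalescent. *Stochastic Processes and their Applications* 13, 1982.

[16] N. Littlestone, M. Warmuth. Relating data compression and learnability. Technical report, 1986.

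[17] C. Qian, C. Bian, Y. Yu, K. Tang, X. Yao. Analysis of noisy evolutionary optimization when sampling fails. arXiv:1810.05045, 2018.

[18] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63, 2015.
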